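\documentclass[a4paper,10pt,notitlepage]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=22mm]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\title{A Direct Proof of Tuning-Free Recovery\\ of Nonnegative Compressible Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

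\begin{document}
\maketitle

\begin{abstract}
A non-negative compressible signal can be recovered from few noisy linear measurements by minimizing a norm of
the residual over the non-negative orthant. Petersen, Bah and Jung bounded the error of this decoder under the
$\ell_q$-robust null space property and the $M^+$ criterion. Their proof rescales the measurement matrix and
then invokes two error estimates from the theory of basis pursuit. We give a self-contained proof of about half
a page that needs neither the rescaling nor these estimates. It uses the null space inequality once and treats
all $q$ together. The resulting bound implies both bounds of Petersen, Bah and Jung, and its constants are
optimal for $q=1$.
\end{abstract}

\section{Introduction}
Decoders in compressed sensing usually come with a parameter that has to be matched to the signal or to the
noise. For non-negative signals and suitably biased measurements, the sign constraint can take over the role of
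this parameter. Kueng and Jung \cite{KJ18} proved a uniform guarantee of this kind for non-negative least
squares. The main theorem of Petersen, Bah and Jung \cite[Theorem~3.4]{PBJ20} covers an arbitrary norm of the
residual and the $\ell_q$-norm of the error. It is the source of their guarantee for $\ell_1$-regression with
expander matrices.

The known proof is a reduction to the theory of $\ell_1$-minimization. The columns of the matrix are rescaled so
that the measurements control the $\ell_1$-norm of a non-negative vector, and the actual error estimate is then
supplied by \cite[Theorems~4.20 and~4.25]{FR13}. It turns out to be easier to estimate the error directly.

\subsection{Our Contribution}
We prove \cite[Theorem~3.4]{PBJ20} from the definitions, the triangle inequality and H\"older's inequality.
The idea is that the signal bounds the negative part of the error, and the $M^+$ criterion bounds the positive
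part in terms of the negative part. This produces one number $R$ such that, outside its $S$ largest entries, the
error has $\ell_1$-norm at most $R$ and $\ell_\infty$-norm at most $R/S$. A single instance of the null space
inequality then bounds both $R$ and the $S$ largest entries.

No auxiliary matrix and no preliminary $\ell_1$ recovery theorem are needed, and $q=1$ is not a separate case.
As a by-product, the better constants that \cite{PBJ20} obtains for $q=1$ hold for every $q$, and they decrease
further when the $M^+$ criterion has a constant $\kappa>1$.

\subsection{Relations to Other Works}
The $M^+$ criterion comes from \cite{BEZ08}. The rescaling argument appears for positive semidefinite matrices
in \cite{KKRT16} and for vectors in \cite{KJ18}. It is also the method of \cite{PBJ20} and of the closely related
\cite[Theorem~1]{JJ20}, and it is the simplest earlier proof of the theorem that we know. The more recent
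\cite[Theorems~2.2 and~2.6]{ZJ24} have short proofs, but they express the error through an infimum of the
quotients $\norm{\bA\bv}/\norm{\bv}$ over a cone and do not estimate it by null space constants.
The factors $(1+\rho)^2$ and $3+\rho$ in the underlying basis pursuit bound were lowered to $1+2\rho$ and $3$ in
\cite{RV16}. For $\kappa=1$ the corresponding factors below are $1+\rho$ and $2$.

The individual steps of our proof have precedents. Positive and negative parts are compared in \cite{KDXH11} for
kernel vectors of matrices with constant column sums, and in \cite[Lemma~1]{Mei13} for least squares with exactly
sparse signals and Gaussian noise; see also \cite{SH13}. Inequality \eqref{eq:cone} is a cone constraint in the
sense of \cite{CRT06}. Passing to the largest entries of the error and interpolating between $\ell_1$ and
$\ell_\infty$ are familiar from the analysis of $\ell_1$-minimization by Juditsky and Nemirovski \cite{JN11}; a
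brief version is in \cite[Appendix~A]{BJN25}. Cai and Zhang \cite{CZ13} likewise bound the $\ell_q$-norm of the
small entries by the large entries under a cone constraint. What we add is the combination of these steps into a
direct proof of the full theorem, together with the constants that it yields.

\section{Preliminaries}
We keep the notation of \cite{PBJ20}. For $T\subset[N]:=\{1,\dots,N\}$, the vector $\bv|_T$ agrees with
$\bv\in\RR^N$ on $T$ and vanishes on the complement $T^c$. Inequalities between vectors are read entrywise, and
$\RR_+^N:=\{\bz\in\RR^N:\bz\geq0\}$. The positive and negative parts $\bv^+,\bv^-\in\RR_+^N$ have the entries
$\max\{v_n,0\}$ and $\max\{-v_n,0\}$. Thus $\bv=\bv^+-\bv^-$ and $\norm{\bv}_1=\norm{\bv^+}_1+\norm{\bv^-}_1$.

The \emph{$S$ largest entries} of a vector are always chosen by absolute value, with ties broken arbitrarily.
Let $\Sigma_S$ be the set of vectors with at most $S$ non-zero entries. If $U$ indexes the $S$ largest entries of
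$\bx$, then
\[
  d_1(\bx,\Sigma_S):=\inf_{\bz\in\Sigma_S}\norm{\bx-\bz}_1=\norm{\bx|_{U^c}}_1 .
\]
The symbol $\norm{\cdot}$ stands for an arbitrary norm on $\RR^M$, and
$\norm{\bt}_*:=\sup_{\norm{\bu}\leq1}\ip{\bt}{\bu}$ for its dual. We put $1/\infty:=0$.

\section{Main Results}
For a matrix $\bA\in\RR^{M\times N}$ and an observation $\by\in\RR^M$, the non-negative least residual decoder
returns any solution of
\begin{equation}\tag{NNLR}\label{eq:NNLR}
  \min_{\bz\geq0}\norm{\bA\bz-\by}.
\end{equation}
The two hypotheses on $\bA$ are those of \cite{PBJ20}.

\begin{Definition}
Let $S\in[N]$ and $q\in[1,\infty]$. The matrix $\bA$ has the $\ell_q$-robust null space property ($\ell_q$-RNSP)
of order $S$ with respect to $\norm{\cdot}$, with constants $\rho\in[0,1)$ and $\tau\geq0$, if
\[
  \norm{\bv|_T}_q\leq\rho S^{\frac1q-1}\norm{\bv|_{T^c}}_1+\tau\norm{\bA\bv}
\]
for every $\bv\in\RR^N$ and every $T\subset[N]$ with at most $S$ elements.
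\end{Definition}

\begin{Definition}
The matrix $\bA$ satisfies the $M^+$ criterion with vector $\bt\in\RR^M$ if all entries of $\bA^T\bt$ are
positive. The associated constants are
\[
  \mu:=\max_{n\in[N]}\,(\bA^T\bt)_n^{-1}
  \qquad\text{and}\qquad
  \kappa:=\mu\max_{n\in[N]}\,(\bA^T\bt)_n .
\]
\end{Definition}

In particular $\kappa\geq1$, and all entries of $\mu\bA^T\bt$ lie in $[1,\kappa]$.

\begin{Theorem}[NNLR Recovery Guarantee]\label{thm:main}
Let $S\in[N]$ and $q\in[1,\infty]$. Assume that $\bA\in\RR^{M\times N}$ has the $\ell_q$-RNSP of order $S$ with
respect to $\norm{\cdot}$ with constants $\rho,\tau$, that it satisfies the $M^+$ criterion with vector $\bt$ and
constants $\mu,\kappa$, and that $\kappa\rho<1$. Then, for every $\bx\in\RR_+^N$, every $\by\in\RR^M$ and every
solution $\bx^\#$ of \eqref{eq:NNLR},
\begin{equation}\label{eq:main}
  \norm{\bx-\bx^\#}_q
  \leq\frac{(1+\rho)(1+\kappa)}{1-\kappa\rho}S^{\frac1q-1}d_1(\bx,\Sigma_S)
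  +2\left(\frac{1+\rho}{1-\kappa\rho}S^{\frac1q-1}\mu\norm{\bt}_*
  +\frac{1+\kappa}{1-\kappa\rho}\tau\right)\norm{\bA\bx-\by}.
\end{equation}
\end{Theorem}

Subsection~\ref{sec:proof} contains the entire proof. Both assertions of the original theorem follow by
enlarging the constants.

\begin{Corollary}[{\cite[Theorem~3.4]{PBJ20}}]\label{cor:PBJ}
In the setting of Theorem~\ref{thm:main},
\[
  \norm{\bx-\bx^\#}_q
  \leq2\frac{(1+\kappa\rho)^2}{1-\kappa\rho}\kappa S^{\frac1q-1}d_1(\bx,\Sigma_S)
  +2\left(\frac{(1+\kappa\rho)^2}{1-\kappa\rho}S^{\frac1q-1}\mu\norm{\bt}_*
  +\frac{3+\kappa\rho}{1-\kappa\rho}\kappa\tau\right)\norm{\bA\bx-\by},
\]
and for $q=1$ also
\[
  \norm{\bx-\bx^\#}_1
  \leq2\frac{1+\kappa\rho}{1-\kappa\rho}\kappa\, d_1(\bx,\Sigma_S)
  +2\left(\frac{1+\kappa\rho}{1-\kappa\rho}\mu\norm{\bt}_*
  +\frac{2}{1-\kappa\rho}\kappa\tau\right)\norm{\bA\bx-\by}.
\]
\end{Corollary}
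\begin{proof}
Insert $1+\rho\leq1+\kappa\rho\leq(1+\kappa\rho)^2$ and $1+\kappa\leq2\kappa\leq(3+\kappa\rho)\kappa$ into
\eqref{eq:main}.
\end{proof}

\subsection*{On the Simplification}
With its citations written out, the proof in \cite[Subsection~6.1]{PBJ20} has the following stages. Here $\bW$ is
the diagonal matrix with diagonal $\bA^T\bt$.
\begin{enumerate}
  \item The RNSP is transferred from $\bA$ to $\bA\bW^{-1}$ \cite[Lemma~5]{KJ18}.
  \item The $\ell_q$-RNSP is weakened to an $\ell_1$-RNSP. This is applied on the largest entries of $\bW\bx$ and
    combined with a cone constraint to bound the $\ell_1$-error \cite[Theorem~4.20]{FR13}.
  \item The RNSP is applied again, now on the largest entries of $\bW(\bx^\#-\bx)$. Together with Stechkin's
    estimate and stage~2 this bounds the $\ell_q$-error \cite[Theorem~4.25]{FR13}.
  \item The term $\norm{\bW\bx^\#}_1-\norm{\bW\bx}_1$ is estimated by duality, and $\bW$ is removed from the
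    error and from the compressibility.
  \item The argument is run again without stage~3 to obtain the bound for $q=1$.
\end{enumerate}
The proof below retains the duality estimate, a cone constraint and a one-line interpolation. It does without
the rescaling, the intermediate $\ell_1$ theorem, the second application of the RNSP and the second run.
These omissions are also the reason for the smaller constants.

\subsection*{On the Constants}
For $q=\kappa=1$, which is the case of the expander matrices in \cite[Corollary~3.6]{PBJ20}, the bound
\eqref{eq:main} coincides with the second bound of Corollary~\ref{cor:PBJ}. The next statement shows that for
$q=1$ and arbitrary $\kappa$ no longer argument could do better. It plays no part in the proof of
Theorem~\ref{thm:main}.

\begin{Proposition}[Optimality for $q=1$]\label{prop:sharp}
Let $S\in\mathbb{N}$, $\kappa\geq1$, $0\leq\rho<1/\kappa$, $d\geq0$ and $\tau,\beta,\eta>0$. There are $M$, $N$,
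a norm on $\RR^M$ and $\bA,\bt,\bx,\by,\bx^\#$ as in Theorem~\ref{thm:main} with $q=1$ such that
$\mu\norm{\bt}_*=\beta$, $d_1(\bx,\Sigma_S)=d$, $2\norm{\bA\bx-\by}=\eta$, and \eqref{eq:main} is an equality.
\end{Proposition}

The example is given in Subsection~\ref{sec:sharp}. It uses the freedom to choose the norm and the dimensions, so
it does not rule out better bounds for special norms or matrices. We make no claim of optimality for $q>1$.

\section{Appendix}
\subsection{Proof of the Recovery Guarantee}\label{sec:proof}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\bv:=\bx^\#-\bx$, $d:=d_1(\bx,\Sigma_S)$, $\eta:=2\norm{\bA\bx-\by}$ and $s:=S^{\frac1q-1}$. As $\bx$
competes in \eqref{eq:NNLR}, we have $\norm{\bA\bv}\leq\norm{\bA\bx^\#-\by}+\norm{\bA\bx-\by}\leq\eta$.

Let $T$ index the $S$ largest entries of $\bv$, and $U$ those of $\bx$. From $\bx,\bx^\#\geq0$ we get
$\bv^-\leq\bx$, hence
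\begin{equation}\label{eq:neg}
  \norm{\bv^-}_1\leq\norm{\bv|_U}_1+\norm{\bx|_{U^c}}_1\leq\norm{\bv|_T}_1+d .
\end{equation}
The entries of $\mu\bA^T\bt$ lie in $[1,\kappa]$, hence
\begin{equation}\label{eq:pos}
  \norm{\bv}_1-(1+\kappa)\norm{\bv^-}_1
  =\norm{\bv^+}_1-\kappa\norm{\bv^-}_1
  \leq\ip{\mu\bA^T\bt}{\bv}=\mu\ip{\bt}{\bA\bv}\leq\mu\norm{\bt}_*\eta .
\end{equation}
Insert \eqref{eq:neg} into \eqref{eq:pos} and write $b:=(1+\kappa)d+\mu\norm{\bt}_*\eta$. This gives
\begin{equation}\label{eq:cone}
  \norm{\bv|_{T^c}}_1=\norm{\bv}_1-\norm{\bv|_T}_1\leq\kappa\norm{\bv|_T}_1+b=:R .
\end{equation}
By the choice of $T$, also $\norm{\bv|_{T^c}}_\infty\leq\norm{\bv|_T}_1/S\leq R/S$. The elementary inequality
$\norm{\bu}_q\leq\norm{\bu}_\infty^{1-1/q}\norm{\bu}_1^{1/q}$ and the RNSP therefore give, respectively,
\begin{equation}\label{eq:parts}
  \norm{\bv|_{T^c}}_q\leq sR
  \qquad\text{and}\qquad
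  \norm{\bv|_T}_q\leq\rho sR+\tau\eta .
\end{equation}
H\"older's inequality reads $s\norm{\bv|_T}_1\leq\norm{\bv|_T}_q$, so by the definition of $R$,
\begin{equation}\label{eq:R}
  sR\leq\kappa\norm{\bv|_T}_q+sb\leq\kappa\rho\,sR+\kappa\tau\eta+sb .
\end{equation}
Since $\kappa\rho<1$, we can solve \eqref{eq:R} for $sR$. Adding the two bounds in \eqref{eq:parts}, we conclude
that
\begin{equation}\label{eq:final}
  \norm{\bv}_q\leq(1+\rho)sR+\tau\eta
  \leq(1+\rho)\frac{sb+\kappa\tau\eta}{1-\kappa\rho}+\tau\eta
  =\frac{(1+\rho)sb+(1+\kappa)\tau\eta}{1-\kappa\rho},
\end{equation}
which is \eqref{eq:main}.
\end{proof}

\subsection{Proof of Optimality}\label{sec:sharp}
We first choose an error vector that makes the estimates above tight, and then fit the norm to it.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Set
\[
  b:=(1+\kappa)d+\beta\eta,\qquad
  h:=\frac{\rho b+\tau\eta}{1-\kappa\rho}>0,\qquad
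  p:=\kappa(h+d)+\beta\eta>d .
\]
Then $p+d=\kappa h+b$ and $h=\rho(p+d)+\tau\eta$. Choose $K\in\mathbb{N}$ with $p/K\leq h/S$, and let $N:=S+2K$
and $M:=N+1$. Let $\bv\in\RR^N$ consist of $S$ entries $-h/S$, then $K$ entries $-d/K$, then $K$ entries $p/K$.
Let $\bw$ equal $\kappa$ on the first two blocks and $1$ on the third. Then $\ip{\bw}{\bv}=\beta\eta>0$, so each
$\bu\in\RR^N$ splits uniquely as $\bu=\lambda\bv+\br$ with $\lambda\in\RR$ and $\ip{\bw}{\br}=0$. Define
$\bA$, $\bt$ and a norm on $\RR^M=\RR^N\times\RR$ by
\[
  \bA\bu:=(\bu,0),\qquad \bt:=(\bw,0),\qquad
  \norm{(\bu,a)}:=\max\left\{\eta\abs{\lambda}+\tau^{-1}\norm{\br}_1,\ \abs{a}\right\}.
\]
As $\bA^T\bt=\bw$, the $M^+$ criterion holds with $\mu=1$ and the given $\kappa$. From
$\ip{\bt}{(\bu,a)}=\beta\eta\lambda$ we read off $\norm{\bt}_*=\beta$. If $T$ has at most $S$ elements, then
$\norm{\bv|_T}_1\leq h$ and $\norm{\bv|_{T^c}}_1\geq p+d$. Therefore
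\[
  \norm{\bu|_T}_1-\rho\norm{\bu|_{T^c}}_1
  \leq\abs{\lambda}\bigl(h-\rho(p+d)\bigr)+\norm{\br}_1=\tau\norm{\bA\bu},
\]
which is the $\ell_1$-RNSP.

Finally take $\bx:=\bv^-$, $\bx^\#:=\bv^+$ and $\by:=\frac12(\bx+\bx^\#,\eta)$, so that $d_1(\bx,\Sigma_S)=d$.
Because of its last coordinate, every residual $\bA\bz-\by$ has norm at least $\eta/2$. The residuals of $\bx^\#$
and $\bx$ are $\frac12(\pm\bv,-\eta)$ and have norm exactly $\eta/2$. Thus $\bx^\#$ solves \eqref{eq:NNLR}, and
\[
  \norm{\bx-\bx^\#}_1=h+d+p=(1+\kappa)h+b=\frac{(1+\rho)b+(1+\kappa)\tau\eta}{1-\kappa\rho}.
\]
This is the right-hand side of \eqref{eq:final} with $s=1$.
\end{proof}

\begin{small}
\begin{thebibliography}{KDXH11}
\bibitem[BEZ08]{BEZ08}
A.~M. Bruckstein, M.~Elad and M.~Zibulevsky.
On the uniqueness of nonnegative sparse solutions to underdetermined systems of equations.
\emph{IEEE Trans. Inform. Theory} 54, 2008.

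\bibitem[BJN25]{BJN25}
Y.~Bekri, A.~Juditsky and A.~Nemirovski.
On robust recovery of signals from indirect observations. arXiv:2501.01935.

\bibitem[CRT06]{CRT06}
E.~Cand\`es, J.~Romberg and T.~Tao.
Stable signal recovery from incomplete and inaccurate measurements.
\emph{Comm. Pure Appl. Math.} 59, 2006. arXiv:math/0503066.

\bibitem[CZ13]{CZ13}
T.~T. Cai and A.~Zhang.
Sharp RIP bound for sparse signal and low-rank matrix recovery.
\emph{Appl. Comput. Harmon. Anal.} 35, 2013.

\bibitem[FR13]{FR13}
S.~Foucart and H.~Rauhut.
\emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem[JJ20]{JJ20}
F.~Jaensch and P.~Jung.
Robust recovery of sparse nonnegative weights from mixtures of positive-semidefinite matrices. arXiv:2003.12005.

\bibitem[JN11]{JN11}
A.~Juditsky and A.~Nemirovski.
Accuracy guarantees for $\ell_1$-recovery. arXiv:1008.3651.

\bibitem[KDXH11]{KDXH11}
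M.~A. Khajehnejad, A.~G. Dimakis, W.~Xu and B.~Hassibi.
Sparse recovery of positive signals with minimal expansion. arXiv:0902.4045.

\bibitem[KJ18]{KJ18}
R.~Kueng and P.~Jung.
Robust nonnegative sparse recovery and the nullspace property of 0/1 measurements. arXiv:1603.07997.

\bibitem[KKRT16]{KKRT16}
M.~Kabanava, R.~Kueng, H.~Rauhut and U.~Terstiege.
Stable low-rank matrix recovery via null space properties. arXiv:1507.07184.

\bibitem[Mei13]{Mei13}
N.~Meinshausen.
Sign-constrained least squares estimation for high-dimensional regression.
\emph{Electron. J. Stat.} 7, 1607--1631, 2013. Numbering as in arXiv:1202.0889.

\bibitem[PBJ20]{PBJ20}
H.~B. Petersen, B.~Bah and P.~Jung.
Efficient tuning-free $\ell_1$-regression of nonnegative compressible signals. arXiv:2003.13092.

\bibitem[RV16]{RV16}
S.~Ranjan and M.~Vidyasagar.
Tight performance bounds for compressed sensing with conventional and group sparsity. arXiv:1606.05889.

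\bibitem[SH13]{SH13}
M.~Slawski and M.~Hein.
Non-negative least squares for high-dimensional linear models: consistency and sparse recovery without
regularization. \emph{Electron. J. Stat.} 7, 2013. arXiv:1205.0953.

\bibitem[ZJ24]{ZJ24}
H.~B. Zarucha and P.~Jung.
Non-negative sparse recovery at minimal sampling rate. arXiv:2409.00503.
\end{thebibliography}
\end{small}
\end{document}
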